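# The restart length needed by a smoothing inexact Newton method for variational inequalities with nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smoothing inexact Newton method of Ge, Ni and Zhang converges quadratically near a regular solution, provided each Newton equation is solved to a prescribed accuracy. Its large-scale implementation uses GMRES(10). We determine, up to an absolute factor, the restart length $\ell$ that guarantees this accuracy for unpreconditioned GMRES($\ell$), started from zero and run in exact arithmetic. Let $\chi$ be the condition number of the Jacobian at the solution. Every $\ell\ge50\chi$ suffices. Conversely, for every $\ell$ and $\varepsilon>0$ we construct a strongly convex problem with convex quadratic constraints and $\chi=O(\ell)$ on which the iterates converge to a non-solution from a fraction $1-\varepsilon$ of the starting points near the solution. This happens however many cycles are spent on each Newton equation. The dimension of that problem is not bounded explicitly, but failure on an open cone of starting points occurs with $3(\ell+1)$ primal variables. After a diagonal scaling of the slack variables, $\ell=2$ suffices.

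**Keywords:** variational inequalities; nonlinear constraints; inexact Newton method; restarted GMRES; lower bound

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $g:\mathbb R^n\to\mathbb R^m$ have concave $C^2$ components. The associated variational inequality asks for a point $x^*$ of $\Omega=\{x: g(x)\ge0\}$ with

$$(x-x^*)^\top F(x^*)\ge0\qquad\forall x\in\Omega. \tag{1}$$

Smoothing Newton methods replace the KKT conditions of (1) by equations containing a parameter $\mu$; see [2]. Ge, Ni and Zhang [1] use a multiplier $\lambda$, a slack $z$, and the system $H(u)=0$, where $u=(\mu,w)$, $w=(x,\lambda,z)$ and

$$H(u)=\begin{pmatrix}\mu\\ G(u)\end{pmatrix},\qquad 
G(u)=\begin{pmatrix}F(x)-\nabla g(x)^\top\lambda\\ g(x)-z\\ \big(\lambda_i+z_i-\sqrt{\lambda_i^2+z_i^2+\mu^2}\big)_{i=1}^m\end{pmatrix}.$$

The Jacobian of $G$ with respect to $w$ is

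$$J(u)=\begin{pmatrix}M&-A^\top&0\\ A&0&-I\\ 0&D_\lambda&D_z\end{pmatrix}. \tag{2}$$

Here $M=\nabla F(x)-\sum_i\lambda_i\nabla^2g_i(x)$ and $A=\nabla g(x)$. With $R_i=\sqrt{\lambda_i^2+z_i^2+\mu^2}$, the diagonal blocks are $D_\lambda=\operatorname{diag}(1-\lambda_i/R_i)$ and $D_z=\operatorname{diag}(1-z_i/R_i)$.

Given $\mu^0>0$ and $\gamma\in(0,1)$ with $\gamma\mu^0<1/2$, put

$$\nu(u)=\gamma\mu^0\min\{1,\|H(u)\|^2\},\qquad b(u)=-G(u)-\partial_\mu G(u)\,(\nu(u)-\mu).$$

The local method of [1] sets $\mu^{k+1}=\nu(u^k)$ and $w^{k+1}=w^k+\Delta w^k$, where

$$\|b(u^k)-J(u^k)\Delta w^k\|\le\nu(u^k). \tag{3}$$

It extends the inexact Newton–GMRES method of Rui and Xu [3] to nonlinear constraints. The convergence theorem in [1] takes (3) as given, and the large experiments compute $\Delta w^k$ by GMRES [4] with restart length 10. We ask for which restart lengths the theorem extends to the method with this inner solver.

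Restarted GMRES converges when the symmetric part of the matrix is positive definite [4, 5]. The symmetric part of (2), however, is indefinite at a strictly complementary solution with an active constraint. Stagnating vectors are characterized and studied in [6, 7], and conditions excluding them, also for saddle point matrices, are given in [8, 9]. The closest negative results known to us are those of Greenbaum, Pták and Strakoš [10] and Vecharynski and Langou [11], who produce stagnation with any prescribed nonzero eigenvalues. Their constructions choose a general matrix together with one right-hand side. Embree [12] treats restarted GMRES as a dynamical system and exhibits regions of stagnation for small matrices.

In our setting the matrix must have the form (2), and the right-hand sides are produced by the nonlinear iteration. Let $\chi$ be the condition number of (2) at a regular solution (Definition 2.1). We prove the following.

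- A restart length $\ell\ge50\chi$ always suffices locally (Theorem 3.1). No such bound holds for general matrices, as cyclic shifts show.
- The order $\chi$ cannot be improved, even for separable strongly convex programs, and even if convergence is required only from a fixed positive fraction of the nearby starting points (Theorem 4.1).

The second statement is the main result. It shows that no fixed restart length makes the method locally convergent under the hypotheses of [1].

Throughout, arithmetic is exact and GMRES starts each Newton equation from $\Delta w=0$. It is unpreconditioned except in Proposition 5.1. Norms are Euclidean or spectral unless stated otherwise, and $\chi(J)=\|J\|\|J^{-1}\|$.

Section 2 collects facts about GMRES. Sections 3 and 4 prove the upper and lower bounds. Section 5 gives examples and a remedy, and Section 6 concludes.

## 2 Preliminaries

**Definition 2.1** A zero $u^*=(0,x^*,\lambda^*,z^*)$ of $H$ is *regular* if $F$ is strongly monotone, the rows of $\nabla g(x^*)$ are linearly independent, $\lambda^*+z^*>0$, and $\nabla H$ is Lipschitz near $u^*$. We write $J^*=J(u^*)$.

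We use the following facts from [1, Lemma 2.1 and Theorem 3.1]. At a regular zero, $M+M^\top$ is positive definite and $J^*$ is nonsingular. If $u^0$ is close enough to $u^*$ and (3) holds at every step, then $u^k\to u^*$ quadratically.

Fix $\ell\ge1$. Let $\mathcal Q$ be the space of real polynomials $q$ of degree at most $\ell$ with $q(0)=0$. Let $J$ be an invertible operator on a finite-dimensional real inner product space. One cycle of GMRES($\ell$) replaces a residual $r$ by the shortest vector of the form $r+q(J)r$ with $q\in\mathcal Q$. Denote this vector by $\Psi_J(r)$, and put

$$c(J,r)=\big(\langle r,J^jr\rangle\big)_{j=1}^{\ell}.$$

**Definition 2.2** A vector $r$ is a *trap* for $J$ if $c(J,r)=0$ and

$$|\langle r,q(J)^2r\rangle|<\|q(J)r\|^2\qquad\text{for all }q\in\mathcal Q\setminus\{0\}. \tag{4}$$

A vector $r$ is *captured* by $J$ if $\Psi_J^j(r)$ converges to a trap as $j\to\infty$.

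The equation $c(J,r)=0$ is the classical stagnation condition [6, 7], and (4) expresses linear stability. Traps are nonzero. If $U$ is a nonzero multiple of a linear isometric embedding and $J'U=UJ$, then $U$ maps vectors captured by $J$ to vectors captured by $J'$.

**Lemma 2.1** *Let $\bar r$ be a trap for $\bar J$. There are a norm $|\cdot|$ on $\mathbb R^\ell$, constants $\theta\in(0,1)$ and $K$, and an open neighborhood $\mathcal N$ of $(\bar J,\bar r)$ such that, for $(J,r)\in\mathcal N$, the vector $r$ is captured by $J$ and*

$$|c(J,\Psi_J^j(r))|\le\theta^j|c(J,r)|,\qquad \|\Psi_J^j(r)-r\|\le K|c(J,r)|\qquad(j\ge1). \tag{5}$$

*Moreover, the pairs $(J,r)$ with $r$ captured by $J$ form an open set, on which $\Psi$ is continuous.*

*Proof* Put $V=[Jr,\dots,J^\ell r]$, $\Gamma=V^*V$ and $\Sigma=(\langle r,J^{i+j}r\rangle)_{i,j=1}^\ell$. Condition (4) says that $-\Gamma\prec\Sigma\prec\Gamma$, so it is an open condition.

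Near $(\bar J,\bar r)$ we have $\Psi_J(r)=r-Vy$ with $y=\Gamma^{-1}c$ and $c=c(J,r)$. Expanding gives

$$c(J,\Psi_J(r))=c-\Gamma y-\Sigma y+O(\|y\|^2)=-\Sigma\Gamma^{-1}c+O(\|c\|^2).$$

Let bars denote values at $(\bar J,\bar r)$, and take $|c|=\|\bar\Gamma^{-1/2}c\|$. In this norm, $\bar\Sigma\bar\Gamma^{-1}$ has operator norm $\|\bar\Gamma^{-1/2}\bar\Sigma\bar\Gamma^{-1/2}\|<1$.

Hence, on a small compact neighborhood, (4) holds, one cycle multiplies $|c|$ by at most some $\theta<1$, and the cycle moves $r$ by $O(|c|)$. Summing a geometric series shows that orbits starting in a smaller neighborhood remain in the first one, satisfy (5), and converge to a trap.

If $Jr,\dots,J^\ell r$ are linearly dependent, then $\Psi_J(r)=0$ because $J$ is invertible, and $r$ is not captured. Thus $\Psi$ is smooth near every captured pair. A captured orbit enters a neighborhood $\mathcal N$ of its limit after finitely many cycles, and so do all nearby orbits. This proves openness. $\square$

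Large eigencomponents of a residual attract the roots of the GMRES polynomial; see [13, Section 3.1]. We use this to prescribe the first cycles.

**Lemma 2.2** *Let $p(s)=\prod_{j=1}^L(1-s/\tau_j)$, where the $\tau_j$ are distinct positive numbers and $\ell$ divides $L$. If $p(J)r$ is captured by $J$, then there is $y\in\mathbb R^L$ with positive entries such that $(r,y)$ is captured by $J\oplus\operatorname{diag}(\tau_1,\dots,\tau_L)$.*

*Proof* We use induction on $L/\ell$, the case $L=0$ being trivial. Write $p=p_1p_2$ with $p_2(s)=\prod_{j\le\ell}(1-s/\tau_j)$. Put

$$C=\operatorname{diag}(\tau_1,\dots,\tau_\ell),\qquad r'=p_1(J)r,\qquad y'=p_1(C)\mathbf 1.$$

No entry of $y'$ vanishes, so $q\mapsto\|q(C)y'\|$ is a norm on $\mathcal Q$.

For $T>0$, one cycle for $J\oplus C$ applies to $(r',Ty')$ the polynomial $p_2+q$, where $q\in\mathcal Q$ minimizes

$$\|p_2(J)r'+q(J)r'\|^2+T^2\|q(C)y'\|^2.$$

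Comparison with $q=0$ gives $T^2\|q(C)y'\|^2\le2\|p_2(J)r'\|\,\|q(J)r'\|$. Therefore $q=O(T^{-2})$, and the new residual tends to $(p(J)r,0)$ as $T\to\infty$.

This limit is captured by $J\oplus C$. By openness, so is $(r',Ty')=p_1(J\oplus C)(r,T\mathbf 1)$ for large $T$. Now apply the induction hypothesis to $J\oplus C$, $p_1$ and $(r,T\mathbf 1)$. $\square$

## 3 The restarted algorithm and its convergence

**Algorithm 3.1** (The local method of [1] with GMRES($\ell$))

*Step 0.* Take $u^0$ with $\mu^0>0$, and $\gamma\in(0,1)$ with $\gamma\mu^0<1/2$. Put $k=0$.

*Step 1.* Terminate if $H(u^k)=0$.

*Step 2.* Obtain $\Delta w^k$ by applying $N_k\ge1$ cycles of GMRES($\ell$) to $J(u^k)\Delta w=b(u^k)$, starting from zero.

*Step 3.* Put $u^{k+1}=(\nu(u^k),w^k+\Delta w^k)$, increase $k$, and return to Step 1.

**Remark 1** The finite numbers $N_k$ are arbitrary. One may stop as soon as (3) holds, impose a cap, or use any adaptive rule.

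**Theorem 3.1** *Let $J$ be a nonsingular matrix of the form (2) with $M+M^\top\succeq0$. If $\ell\ge48\chi(J)$, then $\|\Psi_J(r)\|\le\frac12\|r\|$ for every $r$.*

*Consequently, let $u^*$ be regular and $\ell\ge50\chi(J^*)$. From every $u^0$ near $u^*$ with $\mu^0>0$, each Step 2 can be run until (3) holds, and the resulting iterates converge quadratically to $u^*$.*

*Proof* Define

$$S=\operatorname{diag}(I,I,D_\lambda^{1/2}),\qquad 
\tilde J=\begin{pmatrix}M&-A^\top&0\\ A&0&-D_\lambda^{1/2}\\ 0&D_\lambda^{1/2}&D_z\end{pmatrix}. \tag{6}$$

Then $JS=S\tilde J$, $\|S\|\le\sqrt2$ and $\tilde J+\tilde J^\top\succeq0$. Hence $\|e^{-tJ}S\|=\|Se^{-t\tilde J}\|\le\sqrt2$ for $t\ge0$.

The matrix $S$ may be singular, so we treat its small entries separately. Let $P=\{i:(D_\lambda)_{ii}<1/4\}$. Since $D_\lambda+D_z\succeq(2-\sqrt2)I$, we have $(D_z)_{ii}>1/3$ for $i\in P$. Split a vector orthogonally as $v=v'+(0,0,\zeta)$, where $\zeta$ consists of its slack components in $P$.

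We have $v'=Sy$ with $\|y\|\le2\|v'\|$, so $\|e^{-tJ}v'\|\le2\sqrt2\|v'\|$. For the other part, put $\zeta(t)=e^{-tD_z}\zeta$. Variation of constants gives

$$e^{-tJ}(0,0,\zeta)=(0,0,\zeta(t))+\int_0^te^{-(t-\tau)J}S\,(0,\zeta(\tau),0)\,d\tau,$$

whose norm is at most $(1+3\sqrt2)\|\zeta\|$. Since $8+(1+3\sqrt2)^2<36$, we obtain $\|e^{-tJ}\|\le6$ for all $t\ge0$.

We now approximate a time average of this semigroup by a polynomial. Let $T=16\|J^{-1}\|$, and let $E$ be the Taylor polynomial of the exponential of degree $\ell+1$. Since $T\|J\|\le\ell/3$, $\ell\ge48$ and $j!\ge(j/e)^j$,

$$\|E(-TJ)-e^{-TJ}\|\le\sum_{j\ge\ell+2}\frac{(\ell/3)^j}{j!}\le\sum_{j\ge50}(e/3)^j<1.$$

The polynomial $p(s)=(1-E(-Ts))/(Ts)$ has degree $\ell$ and satisfies $p(0)=1$. Moreover $\|p(J)\|\le(1+6+1)/16=1/2$, which proves the first assertion.

Near a regular zero, $M+M^\top\succ0$ and $48\chi(J(u))\le50\chi(J^*)$. The tolerance in (3) is positive, so finitely many cycles attain it. The second assertion now follows from [1, Theorem 3.1]. $\square$

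## 4 The lower bound on the restart length

We use problems with $m\le n$, positive coefficients $a_i,h_i$, and

$$F=\nabla f,\qquad f(x)=\sum_{i=1}^ma_ix_i+\frac12\sum_{i=1}^nh_ix_i^2,\qquad g_i(x)=a_ix_i-\frac12h_ix_i^2\quad(i\le m). \tag{7}$$

Each has the regular zero $x^*=0$, $\lambda^*=\mathbf 1$, $z^*=0$, at which all constraints are active.

Call a starting point $u^0$ with $\mu^0>0$ *failing* if two things hold for every admissible $\gamma$ and every sequence $(N_k)$:

- no cycle of any iteration of Algorithm 3.1 attains (3);
- the iterates converge to a point $u^\infty$ with $H(u^\infty)\ne0$.

**Theorem 4.1** *There is an absolute constant $C_0$ such that, for every $\ell\ge1$ and $\varepsilon\in(0,1)$, there are two problems of the form (7), each with $\chi(J^*)\le C_0\ell$, having the following properties.*

1. *In the first, $n=m=3(\ell+1)$. There is a nonempty open cone $\mathcal K\subset\{\mu>0\}$ such that every $u^0\in u^*+\mathcal K$ close enough to $u^*$ is failing, and $\|u^k-u^0\|\le\varepsilon\|u^0-u^*\|$ for all $k$.*
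2. *In the second, for every sufficiently small $t>0$, the half-ball $\{u:\mu>0,\ \|u-u^*\|<t\}$ contains a set of failing points of relative volume at least $1-\varepsilon$.*

*For all these starting points, the primal limit $x^\infty$ is not a solution of (1).*

The proof uses two lemmas. The first passes from GMRES for the fixed matrix $J^*$ to the nonlinear iteration.

**Lemma 4.1** *Let $F$ and $g$ be $C^\infty$ and let $u^*$ be regular. Let $v_0=(\sigma_0,y_0)\in\mathbb R\times\mathbb R^{n+2m}$, with $J^*y_0$ captured by $J^*$. There are a neighborhood $\mathcal U$ of $v_0$ and $t_0>0$ such that $u^0=u^*+tv$ is failing whenever $v\in\mathcal U$, $0<t<t_0$ and $\mu^0>0$. In addition, the following can be arranged.*

1. *If all constraints are active, then $x^\infty\ne x^*$.*
2. *If $\sigma_0=0$ and $J^*y_0$ is a trap, then $\|u^k-u^0\|\le\varepsilon\|u^0-u^*\|$ for all $k$, with any prescribed $\varepsilon>0$.*

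*Proof* Treat $\gamma\mu^0\in[0,1/2]$ as a parameter. All estimates below are uniform in it. For $v=(\sigma,y)$, define

$$J_t(v)=J(u^*+tv),\qquad b_t(v)=b(u^*+tv)/t,\qquad \nu_t(v)=\nu(u^*+tv)/t.$$

The map $H$ is smooth near $u^*$, with $H(u^*)=0$ and $\partial_\mu G(u^*)=0$. Hence, as $t\to0$,

$$J_t\to J^*,\qquad b_t\to-J^*y,\qquad\nu_t\to0\qquad\text{in }C^1\text{ on bounded sets}. \tag{8}$$

In these variables, an iteration with $N$ cycles is

$$r=\Psi^N_{J_t(v)}(b_t(v)),\qquad \sigma^+=\nu_t(v),\qquad y^+=y+J_t(v)^{-1}(b_t(v)-r), \tag{9}$$

and (3) reads $\|r\|\le\nu_t(v)$.

The vectors $r_j=\Psi_{J^*}^j(-J^*y_0)$ converge to a trap $\bar r$. Put $\bar v=(0,-(J^*)^{-1}\bar r)\neq0$, and apply Lemma 2.1 at $(J^*,\bar r)$.

*Iterates close to $\bar v$.* Take a closed ball $\mathcal B$ about $\bar v$, of small radius $\delta$, with $0\notin\mathcal B$. For $v\in\mathcal B$ and small $t$, we have $(J_t(v),b_t(v))\in\mathcal N$. By (5), we may also assume that the residual in (9) has norm at least $\|\bar r\|/2$ for every $N$. Set

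$$E_t(v)=|c(J_t(v),b_t(v))|+|\nu_t(v)-\sigma|.$$

By (5) and (9), $\Delta:=\|v^+-v\|\le K_1E_t(v)$, with $K_1$ independent of $N$ and $t$. By (8) and (9),

$$J_t(v^+)=J_t(v)+o(1)\Delta,\qquad b_t(v^+)=r+o(1)\Delta,\qquad \nu_t(v^+)-\sigma^+=o(1)\Delta,$$

uniformly as $t\to0$. Since $c$ is Lipschitz on bounded sets, (5) gives $E_t(v^+)\le\theta'E_t(v)$ for small $t$, where $\theta'=(1+\theta)/2$.

Also $E_t(v)\to0$ as $(t,v)\to(0,\bar v)$. Choose $\delta'\in(0,\delta/2)$ so that $K_1E_t(v)/(1-\theta')\le\delta/2$ whenever $\|v-\bar v\|\le\delta'$ and $t$ is small. Once an iterate is within $\delta'$ of $\bar v$, all later iterates stay in $\mathcal B$ and converge.

*Reaching that neighborhood.* Fix $j_0\ge1$ with $(J^*,r_{j_0})\in\mathcal N$ and

$$\|(J^*)^{-1}\|\big(\|r_{j_0}-\bar r\|+K|c(J^*,r_{j_0})|\big)<\delta'. \tag{10}$$

Number the cycles consecutively across iterations, and let $t\to0$ and $v^0\to v_0$. If an iteration starting in a bounded set ends with residual $r$, then (8) and (9) give $v^+=(0,-(J^*)^{-1}r)+o(1)$. The next iteration therefore starts with matrix $J^*+o(1)$ and residual $r+o(1)$.

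By continuity of $\Psi$ and induction, cycle $j$ uses a matrix $J^*+o(1)$ and ends with residual $r_j+o(1)$, for each $j\le j_0$. This is uniform in $(N_k)$, because the first $j_0$ cycles can be divided among iterations in only finitely many ways.

By (5), any remaining cycles of the iteration containing cycle $j_0$ move the residual by at most $K|c(J^*,r_{j_0})|+o(1)$. By (10), that iteration ends within $\delta'$ of $\bar v$.

All scaled residuals are thus bounded away from zero, while $\nu_t\to0$. So (3) never holds. The limit lies in $u^*+t\mathcal B$, which contains no zero of $H$ for small $t$, because $u^*$ is an isolated zero.

*The additional assertions.* Suppose all constraints are active, so that $D_\lambda=0$ and $D_z=I$ at $u^*$. If $\bar v=(0,0,\bar\lambda,\bar z)$, then $\bar r=(A^\top\bar\lambda,\bar z,-\bar z)$ and

$$0=\langle\bar r,J^*\bar r\rangle=(A^\top\bar\lambda)^\top M(A^\top\bar\lambda)+2\|\bar z\|^2.$$

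This forces $\bar r=0$, a contradiction. So the $x$-component of $\bar v$ is nonzero, and assertion 1 follows by taking $\delta$ smaller than its norm. In assertion 2 we have $\bar v=v_0$, and it suffices to take $\delta$ small and $\mathcal U$ within distance $\delta'$ of $\bar v$. $\square$

We next construct traps. For $s\in\mathbb C$ with positive real and imaginary parts, let

$$B(s)=\begin{pmatrix}2\operatorname{Re}s&-|s|&0\\ |s|&0&-1\\ 0&0&1\end{pmatrix}.$$

Its eigenvalues are $s$, $\bar s$ and $1$. For problem (7), $J^*$ is block diagonal after a permutation of coordinates. A constrained variable with $a_i=|s|$ and $h_i=\operatorname{Re}s$ contributes $B(s)$, and an unconstrained variable contributes the scalar $h_i$. Thus every direct sum of blocks $B(s)$ and positive scalars arises from (7).

Given square matrices $C_j$, let $\mathbf C$ act on tuples of matrices of the same sizes by $(X_j)\mapsto(C_jX_j)$. Tuples carry the Frobenius inner product.

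We take the eigenvalues on the circle $|1-2s|=1$, namely

$$s(a)=a^2+ia\sqrt{1-a^2},\qquad |s(a)|=a\qquad(0<a<1).$$

For $(\xi,\eta)\in\mathbb C\times\mathbb R$, write $Z_s(\xi,\eta)=\phi(B(s))$, where $\phi$ is any real polynomial with $\phi(s)=\xi$ and $\phi(1)=\eta$. This matrix depends continuously on $(s,\xi,\eta)$, and for every real polynomial $q$,

$$q(B(s))Z_s(\xi,\eta)=Z_s(q(s)\xi,q(1)\eta). \tag{11}$$

**Lemma 4.2** *There is an absolute constant $\bar a\in(0,1/12]$ with the following property. For every $\ell\ge1$ there are $a_j\in[\bar a/(40\ell),\bar a]$, $\xi_j\in\mathbb C\setminus\{0\}$ and $T_j>0$, for $0\le j\le\ell$, such that, with $s_j=s(a_j)$, the tuple*

$$X=\big(T_jZ_{s_j}(\xi_j,1)\big)_{j=0}^\ell$$

*is a trap for the operator $\mathbf B$ formed from $B(s_0),\dots,B(s_\ell)$.*

*Proof* *A single block.* Put

$$I_a=\frac1{\sqrt{1-a^2}}\begin{pmatrix}a&-1\\1&-a\end{pmatrix},\qquad[\xi]=(\operatorname{Re}\xi)I+(\operatorname{Im}\xi)I_a.$$

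Then $I_a^2=-I$, and the upper left $2\times2$ block of $B(s(a))$ is $[s(a)]$. Therefore, with $e_2=(0,1)^\top$,

$$Z_{s(a)}(\xi,\eta)=\begin{pmatrix}[\xi]&\big[\tfrac{\xi-\eta}{1-s(a)}\big]e_2\\0&\eta\end{pmatrix}.$$

This expression extends smoothly through $a=0$. It induces real inner products $\langle\cdot,\cdot\rangle_a$ on $\mathbb C\times\mathbb R$ that depend smoothly on $a$, with

$$\|(\xi,\eta)\|_0^2=2|\xi|^2+|\xi-\eta|^2+\eta^2\ge\tfrac52|\xi|^2. \tag{12}$$

Define $\alpha(a,\xi)\in\mathbb C$ and $\beta(a,\xi)\in\mathbb R$ by

$$\langle(\xi,1),(d\xi,\eta)\rangle_a=\operatorname{Re}(\alpha d)+\beta\eta\qquad(d\in\mathbb C,\ \eta\in\mathbb R). \tag{13}$$

At $a=0$ we have $\alpha=3|\xi|^2-\xi$ and $\beta=2-\operatorname{Re}\xi$. In particular, $\operatorname{Im}\alpha(0,\xi)=-\operatorname{Im}\xi$. For small $a$ and $t\in[1/4,3]$, the implicit function theorem gives a continuous $\xi(a,t)$ with real part $t$ such that $\xi(0,t)=t$ and $\alpha(a,\xi(a,t))$ is real.

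Let $D_d(\xi',\eta')=(d\xi',0)$, and let $D_d^*$ be its adjoint for $\langle\cdot,\cdot\rangle_a$. At $a=0$,

$$\|D_d(t,1)\|_0^2=3t^2|d|^2,\qquad\langle(t,1),D_d(\xi',\eta')\rangle_0=(3t-1)\operatorname{Re}(d\xi').$$

By (12), $\|D_d^*(t,1)\|_0^2\le\frac25(3t-1)^2|d|^2$. For $d\ne0$ this is less than $3t^2|d|^2$, because $-3t^2+12t-2>0$ on $[1/4,3]$. Also, at $a=0$, the ratio $\beta/\alpha$ equals $-28$, $1/2$ and $-1/24$ at $t=1/4$, $1$ and $3$, respectively.

By continuity and compactness there is $\bar a\in(0,1/12]$ such that, for $0\le a\le\bar a$ and $\xi=\xi(a,t)$:

- (i) $\|D_d^*(\xi,1)\|_a<\|D_d(\xi,1)\|_a$ for all $d\ne0$ and $t\in[1/4,3]$;
- (ii) $\alpha<0$ and $-30<\beta/\alpha<0$ at $t=1/4$;
- (iii) $\alpha>0$ for $t\in[1,3]$, with $\beta/\alpha>0$ at $t=1$ and $\beta/\alpha<-1/30$ at $t=3$.

The constant $\bar a$ does not depend on $\ell$.

*The nodes.* Put $\rho=1/(40\ell)$. Let $a_0^2<\dots<a_\ell^2$ be the extremal points of the Chebyshev polynomial of degree $\ell$ on $[\rho^2\bar a^2,\bar a^2]$. The Lagrange weights for evaluation at zero are

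$$\omega_j=\prod_{i\ne j}\frac{a_i^2}{a_i^2-a_j^2}.$$

They have sum $1$ and signs $(-1)^j$. Applying them to that Chebyshev polynomial gives $\sum_j|\omega_j|=\cosh(2\ell\operatorname{artanh}\rho)$. Hence

$$\sum_{\omega_j<0}|\omega_j|=\sinh^2(\ell\operatorname{artanh}\rho)\le\sinh^2(1/39)<\frac1{900}. \tag{14}$$

The numbers $s(a)$ and $\overline{s(a)}$ have sum $2a^2$ and product $a^2$. So for $q\in\mathcal Q$, the function $\operatorname{Re}q(s(a))$ is a polynomial of degree at most $\ell$ in $a^2$ that vanishes at zero. Thus

$$\sum_j\omega_j\operatorname{Re}q(s_j)=0\qquad(q\in\mathcal Q). \tag{15}$$

*Stagnation.* Set $\xi_j=\xi(a_j,1/4)$ if $\omega_j<0$, and $\xi_j=\xi(a_j,t)$ otherwise, with a common $t\in[1,3]$. Let $\alpha_j,\beta_j$ be the corresponding values.

The sum $\sum_j\omega_j\beta_j/\alpha_j$ is positive at $t=1$. At $t=3$ it is less than $30/900-1/30=0$, by (ii), (iii) and (14). Choose $t$ at which it vanishes, and put $T_j=(\omega_j/\alpha_j)^{1/2}>0$. By (11), (13) and (15), every $q\in\mathcal Q$ satisfies

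$$\langle X,q(\mathbf B)X\rangle=\sum_j\omega_j\operatorname{Re}q(s_j)+q(1)\sum_j\omega_j\frac{\beta_j}{\alpha_j}=0.$$

*Stability.* Let $q\in\mathcal Q\setminus\{0\}$, and restrict $q(\mathbf B)$ to the invariant subspace of tuples $(Z_{s_j}(\xi_j',\eta_j'))$. The restriction is

$$Q=q(1)I+D,\qquad D=\bigoplus_jD_{d_j},\qquad d_j=q(s_j)-q(1).$$

Some $d_j$ is nonzero, since $q$ is nonconstant and there are $\ell+1$ nodes. Taking adjoints within this subspace, (i) gives

$$\|QX\|^2-\|Q^*X\|^2=\|DX\|^2-\|D^*X\|^2>0.$$

Therefore $|\langle X,Q^2X\rangle|\le\|Q^*X\|\,\|QX\|<\|QX\|^2$, which is (4). $\square$

*Proof of Theorem 4.1* *Conditioning.* Let $0<a\le1/12$, and let $B_0$ be $B(s(a))$ with its entry $2a^2$ replaced by zero. Then

$$B_0B_0^\top=(a^2)\oplus\begin{pmatrix}1+a^2&-1\\-1&1\end{pmatrix}.$$

The second block has determinant $a^2$ and trace below $9/4$. So the singular values of $B_0$ lie in $(2a/3,3/2)$, and those of $B(s(a))$ lie in $(a/2,2)$. The blocks of Lemma 4.2 therefore have singular values in

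$$\big(\bar a/(80\ell),\,2\big). \tag{16}$$

Every block used below also has its singular values in this interval. We may thus take $C_0=160/\bar a$.

*Part 1.* The operator $\mathbf B$ is the direct sum of three copies of each $B(s_j)$. Up to a permutation, it is $J^*$ for a problem (7) with $n=m=3(\ell+1)$. Apply Lemma 4.1, with both additional assertions, to $v_0=(0,\mathbf B^{-1}X)$. Let $\mathcal K$ be the cone generated by the interior points $v$ of $\mathcal U$ with $\|v\|=\|v_0\|$ and $\sigma>0$.

*Part 2.* We first find blocks $C_j$ and weights $T_j>0$ such that the particular tuple $(T_jC_j)$ is captured by $\mathbf C$.

Let $L$ be a positive multiple of $2\ell$ and put $p(s)=(1-2s)^L$, so that $p(0)=p(1)=1$. With the principal logarithm, define $s_j'$ by

$$1-2s_j'=(1-2s_j)\exp\Big(\frac1L\operatorname{Log}\frac{\xi_j}{s_j\,p(s_j)}\Big).$$

Since $|p(s_j)|=1$, the logarithms are bounded independently of $L$. Thus $s_j'\to s_j$ as $L\to\infty$, while $p(s_j')=\xi_j/s_j$. It follows that

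$$p(B(s_j'))B(s_j')=Z_{s_j'}(\xi_js_j'/s_j,\,1)\longrightarrow Z_{s_j}(\xi_j,1).$$

Let $\mathbf B'$ be formed from the $B(s_j')$, and put $r=(T_jB(s_j'))_j$. By Lemmas 4.2 and 2.1, $p(\mathbf B')r$ is captured by $\mathbf B'$ for large $L$. Fix such an $L$ for which, in addition, the $s_j'$ lie in the open first quadrant and the singular values remain in (16).

By openness, we may replace the roots of $p$ by distinct numbers $\tau_1,\dots,\tau_L$ near $1/2$, keeping $p(0)=1$. Let the list $(C_j)$ consist of the $B(s_j')$ and the scalars $\tau_1,\dots,\tau_L$. Lemma 2.2 supplies positive weights for the scalar blocks such that $(T_jC_j)$ is captured by $\mathbf C$.

We now realize the weights as multiplicities. For large $R$, take the problem (7) whose Jacobian $J^*$ has $n_j=\lceil RT_j^2\rceil$ copies of $C_j$. Let $y$ be a standard Gaussian vector in $\mathbb R^{n+2m}$. Arrange its components belonging to the copies of $C_j$ as the $n_j$ columns of a matrix $Y_j$.

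Almost surely $Y_j=\sqrt R\,W_jO_j$, where $W_j=(Y_jY_j^\top/R)^{1/2}$ and $O_jO_j^\top=I$. The map

$$(X_j)\mapsto(\sqrt R\,X_jO_j)$$

is a multiple of an isometric embedding. It intertwines $\mathbf C$ with $J^*$ and sends $(C_jW_j)$ to $J^*y$.

By the law of large numbers, $W_j\to T_jI$ in probability as $R\to\infty$. By openness, the probability that $J^*y$ is captured by $J^*$ tends to one. Fix $R$ for which it exceeds $1-\varepsilon$.

Capture depends only on the direction of $y$. Hence the open set of points $(\sigma,y)$ in the unit half-ball for which $J^*y$ is captured has relative volume greater than $1-\varepsilon$. Take a compact subset of relative volume at least $1-\varepsilon$, and cover it by finitely many neighborhoods from Lemma 4.1. For all small $t$, its image under $v\mapsto u^*+tv$ consists of failing points.

In both parts, Lemma 4.1 gives $x^\infty\ne x^*$. Since $F$ is strongly monotone, $x^*$ is the only solution of (1). $\square$

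**Remark 2**

1. Theorem 4.1 does not contradict [1, Theorem 3.1], which assumes (3). It shows that the inner solver need not deliver that assumption.
2. In Part 2 we give no upper bound on the dimension, and the first cycles may reduce the residual greatly before it stalls. In Part 1 the dimension is explicit and the iterates barely move.
3. The global algorithm of [1] begins each iteration with the same linear system. From a failing point it does not complete its first iteration if GMRES is run until (3) holds. We make no claim about a version that abandons this solve and switches to the regularized Gauss–Newton direction of [1].

## 5 Examples and a remedy

**Example 5.1** Take $\ell=10$, as in [1]. Part 1 of Theorem 4.1 gives a separable strongly convex program with 33 variables and 33 quadratic constraints. On it, Algorithm 3.1 fails from an open set of starting points accumulating at the solution, whatever cap is placed on the number of cycles.

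**Example 5.2** For $\ell=1$, no special construction is needed. Let the data be $C^\infty$, let $u^*$ be regular, and suppose constraint $i$ is active. For $r=(0,e_i,e_i)$,

$$J^*r=(-A^\top e_i,-e_i,e_i),\qquad (J^*)^\top r=(A^\top e_i,0,0).$$

Hence $\langle r,J^*r\rangle=0$ and $|\langle r,(J^*)^2r\rangle|=\|J^*r\|^2-2$, so $r$ is a trap. By Lemma 4.1, every such problem has an open set of failing points accumulating at $u^*$.

The scaling (6) removes the obstruction. Scaling by a similarity amounts to running GMRES in a weighted inner product [13]. The use of the squared matrix to exclude stagnation is also a known idea [8].

**Proposition 5.1** *Let $u^*$ be regular and $\ell\ge2$. In Step 2, apply GMRES($\ell$) to $\tilde Jy=S^{-1}b(u^k)$ and put $\Delta w^k=Sy$, stopping when (3) holds. From every $u^0$ near $u^*$ with $\mu^0>0$, each Step 2 terminates and the iterates converge quadratically to $u^*$.*

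*Proof* Since $\mu^k>0$, the matrix $S$ is invertible. Near $u^*$, the matrix $\tilde J=S^{-1}JS$ is nonsingular and has positive semidefinite symmetric part.

If $r\ne0$ and $\langle r,\tilde Jr\rangle=0$, then $\tilde J^\top r=-\tilde Jr$, so $\langle r,\tilde J^2r\rangle=-\|\tilde Jr\|^2\ne0$. Thus $\|\Psi_{\tilde J}(r)\|<1$ on the unit sphere. This function is an infimum of continuous functions of $r$, so it is upper semicontinuous and attains its maximum there.

The scaled residuals therefore tend to zero geometrically. The original residuals are their images under $S$, so (3) is attained. Now apply [1, Theorem 3.1]. $\square$

## 6 Conclusions

Consider all regular solutions with $\chi(J^*)\le\chi$. The least restart length for which unpreconditioned GMRES guarantees local convergence of the method of [1] lies between $\chi/C_0$ and $\lceil50\chi\rceil$. The lower bound holds for separable strongly convex programs. It persists when convergence is required only from an arbitrarily small fixed fraction of the nearby starting points. Scaling the slack block as in (6) makes restart length two sufficient. We have not optimized the constants or the dimension needed for failure from most starting points.
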